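\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hq}{\hat q}
\newcommand{\dH}{d_{\mathrm H}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{Global Convergence of Wasserstein Gradient Flows under Non-Monotone MAR Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When values are Missing at Random (MAR), the complete-data distribution is the unique minimizer of a Kullback--Leibler (KL) divergence averaged over missingness patterns. Kremling, N\"af and Lederer proved this and proposed to generate complete data by following the Wasserstein gradient flow of that objective. Their result does not say whether the flow reaches the minimizer. We show that, for positive $C^2$ densities and propensities on a cube or torus, the flow exists for all time, and converges to the true distribution whenever the complete pattern can be reached by a sequence of patterns that reveals at most two coordinates at a time. On the torus, the KL error is $O(1/t)$, and it is exponentially small if coordinates can be revealed one at a time. The bounds are stable under estimation error, uniformly in time. The number two is sharp: with three, convergence can be logarithmically slow. For the implicit Euler scheme with a fixed step size, we prove convergence from every initial distribution, with no condition on the other patterns and no smoothness. Finally, a finite particle version generates data at the minimax Hellinger rate after $O(\log n)$ sweeps.
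\end{abstract}

\section{Introduction}

One way to analyze an incomplete dataset is to replace it by a complete sample from the same distribution. This is hardest when the missingness is non-monotone, so that the sets of observed variables are not nested, as in Figure~\ref{fig}. Even under the Missing at Random (MAR) condition of \citet{Rubin}, each pattern then shows a differently biased marginal of the distribution of interest.

\begin{figure}[ht]
\[
\begin{pmatrix}\bullet&\bullet&\bullet&\bullet\\ \NA&\bullet&\bullet&\bullet\\ \bullet&\bullet&\NA&\bullet\\ \bullet&\bullet&\NA&\NA\end{pmatrix}
\qquad
\begin{pmatrix}\bullet&\bullet&\bullet&\bullet\\ \bullet&\bullet&\NA&\NA\\ \NA&\bullet&\bullet&\NA\\ \NA&\NA&\bullet&\bullet\end{pmatrix}
\qquad
\begin{pmatrix}\bullet&\bullet&\bullet&\bullet\\ \NA&\bullet&\bullet&\bullet\\ \bullet&\NA&\bullet&\bullet\\ \bullet&\bullet&\bullet&\NA\end{pmatrix}
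\]
\caption{Three non-monotone pattern sets, with $\bullet$ marking an observed entry. For smooth positive models on the torus, the flow converges exponentially for the left set and at rate $O(1/t)$ for the middle set. For the right set it can be logarithmically slow.}
\label{fig}
\end{figure}

\citet{KNL} approach the problem through the KL divergence between the observed data and a candidate distribution, averaged over patterns. Their Proposition~1 states that, under MAR and positivity, the true distribution is the only minimizer. Their method, FLOWGEM, approximates the Wasserstein Gradient Flow (WGF) of this objective, and their Proposition~4 bounds the error of the estimated velocity at a given point and time. They leave open both a uniform bound and consistency of the generated distribution.

There is a real obstacle between these results and consistency. The objective is not geodesically convex in general, so uniqueness of the minimizer does not imply that the flow finds it. Moreover, the flow couples a density to its marginals at the highest order, so the usual maximum principle arguments for nonlinear diffusions do not apply. Our contributions are the following.
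\begin{itemize}
\item We construct global weak solutions of the flow. Under a combinatorial condition on the patterns, we prove that they converge to the true distribution, without a warm start, log-concavity, or added noise. If the flow is driven by estimated densities, the resulting error does not accumulate over time (Theorem~\ref{thm:flow}).
\item We show that, among monotone and among permutation-invariant pattern sets, this condition is necessary for our $O(1/t)$ guarantee (Proposition~\ref{prop:sharp}).
\item For a fully supported target, MAR and positivity alone make the true distribution the global attractor of the implicit Euler scheme, at every fixed step size $\eta\le1$ (Theorem~\ref{thm:step}).
\item We give a finite particle version of that scheme whose output converges at the minimax rate, from any initialization (Theorem~\ref{thm:particles} and Corollary~\ref{cor}).
\end{itemize}
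The objective and the flow are those of \citet{KNL}. The discretizations differ: our results do not cover their forward Euler scheme with local linear velocities.

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists open questions. The algorithm and all proofs are in the Appendix.

\section{Background}\label{sec:background}

Let $\Omega$ be the cube $[0,1]^d$ or the flat torus $\mathbb T^d=(\R/\mathbb Z)^d$, and let $W$ be the 2-Wasserstein distance on $\mathcal P(\Omega)$. The complete vector $X$ has density $\pi$. The pattern $M\in\{0,1\}^d$ has support $\M$. Under pattern $m$, we see the coordinates in $O(m)=\{j:m_j=0\}$, collected in $X^{(m)}$. Write
\[
e_m(x)=\P(M=m\mid X=x),\qquad \sum_{m\in\M}e_m(x)=1\quad\text{for all }x .
\]
MAR means that each $e_m$ is a function of $x^{(m)}$ only, and we assume it throughout.

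For $\rho\in\mathcal P(\Omega)$, let $\rho^{(m)}$ be its marginal on $O(m)$. In pointwise formulas, a measure stands for the density of its absolutely continuous part. We set
\[
u=\rho/\pi,\qquad u_m=\rho^{(m)}/\pi^{(m)},\qquad D(\rho)=\KL(\pi\,\|\,\rho),\qquad H(\rho)=\KL(\rho\,\|\,\pi),
\]
and $\dH^2(\rho)=\int(\sqrt{\mathrm d\rho}-\sqrt{\mathrm d\pi})^2\le D(\rho)$. We use three increasingly strong assumptions, with a constant $b\ge1$.
\begin{itemize}
\item[(A1)] The support of $\pi$ is $\Omega$, and $e_0>0$ holds $\pi$-almost everywhere.
\item[(A2)] $1/b\le\pi\le b$ and $e_0\ge1/b$.
\item[(A3)] In addition, $\|\pi\|_{C^2}\le b$, and $\|e_m\|_{C^2}\le b$ and $e_m\ge1/b$ for all $m\in\M$.
\end{itemize}
The positive constants $c,C,C_0,\eps_0$ depend only on $d$ and $b$. Any further dependence is shown as in $C_\eta$.

\subsection{The ignoring KL objective}

The observed pair $(M,X^{(M)})$ has density $q_m=e_m\pi^{(m)}$. Let $\hq=(\hq_m)_{m\in\M}$ be either $q$ or a bounded estimate of it, with $\hq_m\ge0$ and $\sum_m\int\hq_m=1$. Define
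\begin{equation}\label{eq:L}
L(\rho)=-\sum_m\int\hq_m\log u_m\de x^{(m)},\qquad \Phi[\rho](x)=\sum_m\frac{\hq_m(x^{(m)})}{\rho^{(m)}(x^{(m)})}\,.
\end{equation}
The unknown $\pi$ enters $L$ only through an additive constant, which makes $L(\pi)=0$. The functional $L$ is weakly lower semicontinuous and convex along mixtures. For $\hq=q$, it equals $\mathcal F-\mathcal F[\pi]$, where
\[
\mathcal F[\rho]=\E_M\Big[\KL\big(\P^{(M)}_{X\mid M}\,\|\,\rho^{(M)}\big)\Big]
\]
is the objective of \citet{KNL}.

\subsection{The gradient flow and its implicit discretization}

The WGF of $L$ moves particles with velocity $\nabla\Phi[\rho_t]$ \citep[Lemma~2]{KNL}. Their density therefore solves
\begin{equation}\label{eq:pde}
\partial_t\rho_t+\nabla\cdot(\rho_t\nabla\Phi[\rho_t])=0,
\end{equation}
with no flux through $\partial\Omega$. A \emph{weak solution} is a weakly continuous curve of a.e.\ positive probability densities, with $\log\rho^{(m)}\in L^2(0,T;H^1)$ for all $m$ and $T$, such that for all $t$ and all $\zeta\in C^2(\Omega)$,
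\begin{equation}\label{eq:weak}
\int\zeta\de(\rho_t-\rho_0)=\sum_m\int_0^t\!\!\int\E_{\rho_s}[\nabla\zeta\mid x^{(m)}]\cdot\big(\nabla\hq_m-\hq_m\nabla\log\rho_s^{(m)}\big)\de x^{(m)}\de s .
\end{equation}
The implicit Euler scheme of \citet{JKO} with step size $\eta\in(0,1]$ is
\begin{equation}\label{eq:jko}
\rho_{k}\in\operatorname*{arg\,min}_{\rho\in\mathcal P(\Omega)}\ L(\rho)+\frac{W^2(\rho,\rho_{k-1})}{2\eta}\,.
\end{equation}
Minimizers exist by compactness. We call $\rho_k$ a \emph{step from} $\rho_{k-1}$, and put $\rho^\eta_t=\rho_{\lceil t/\eta\rceil}$.

\subsection{Further related literature}

The closest statistical results are those of \citet{CN}, for a posterior distribution, and \citet{Zou}, for a sieve maximum likelihood estimator. Both reach the minimax Hellinger rate up to logarithms under non-monotone MAR, on $\R^d$ and without smoothness of the mechanism. They take the posterior, or an approximate global maximizer, as given. Our question is whether transport dynamics reach the optimum. The Hellinger comparison behind Lemma~\ref{lem:compare}(c) comes from \citet{CN}.

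With complete data, \eqref{eq:pde} is a weighted logarithmic diffusion, whose behavior is known to change between dimensions two and three \citep{Vazquez}. \citet{Liu} estimate its velocity, and \citet{Zhu} obtains global convergence for its Fisher--Rao and Wasserstein--Fisher--Rao counterparts. \citet{IPS} prove exponential convergence for the related ultrafast diffusions, which are local equations. For objectives that are convex along mixtures, \citet{Lascu} prove linear convergence of proximal schemes after adding an entropy penalty. Grid versions of \eqref{eq:jko} are studied by \citet{HS}.

We use the flow interchange technique of \citet{MMS}. Entropy has served as a second Lyapunov functional for other flows without geodesic convexity, for instance in \citet{CS} and \citet{LR}. The new ingredients here are a cancellation that comes from MAR (Lemma~\ref{lem:entropy}) and a bound on concentration that uses the incomplete patterns (Lemma~\ref{lem:ladder}).

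\section{Convergence to the true distribution}\label{sec:results}

A \emph{ladder} is a sequence $m_1,\dots,m_r\in\M$ with $m_r=0$ such that the sets $O_0=\emptyset$ and $O_j=O(m_j)$ satisfy
\[
|O_j\setminus O_{j-1}|\le2\qquad\text{for }j=1,\dots,r .
\]
The ladder is \emph{fine} if $|O_j\setminus O_{j-1}|\le1$ for $j\ge2$. The sets need not be nested, and the remaining patterns in $\M$ are arbitrary.

\begin{theorem}[Global convergence of the flow]\label{thm:flow}
Assume (A3). There is $\eps_0>0$ such that the following holds whenever
\[
\eps:=\sum_m\|\hq_m-q_m\|_{C^1}\le\eps_0\qquad\text{and}\qquad B:=1+H(\rho_0)+D(\rho_0)<\infty .
\]
\begin{itemize}
\item[(i)] Every sequence $\eta\to0$ has a subsequence along which $\rho_t^\eta$ converges weakly for all $t$. The limit is a weak solution of \eqref{eq:pde} on $[0,\infty)$.
\end{itemize}
Suppose now that $\M$ contains a ladder. Let $\rho_t$ be such a limit, or any positive classical solution, or $\rho_t^\eta$ for any $\eta\in(0,1]$. Then, for all $t>0$:
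\begin{itemize}
\item[(ii)] $\min\{D(\rho_t),1\}\le\theta+C_\theta B/t+C\eps^2$ for every $\theta>0$.
\item[(iii)] If $\Omega=\mathbb T^d$, or if every $e_m$ has zero normal derivative on $\partial\Omega$, then
\[
D(\rho_t)\le CB/t+C\eps^2 .
\]
\item[(iv)] If in addition the ladder is fine, then
\[
D(\rho_t)+H(\rho_t)\le CBe^{-ct}+C\eps^2 .
\]
\end{itemize}
\end{theorem}

For $\eps=0$, this is the population flow of \citet{KNL}, and (ii) gives $\KL(\pi\|\rho_t)\to0$. For $\eps>0$, the estimation term is the same at all times, so no early stopping is needed. The next result shows that the definition of a ladder cannot be relaxed from two coordinates to three.

\begin{proposition}[Sharpness of the ladder condition]\label{prop:sharp}
Let $\Omega=\mathbb T^d$, $\pi\equiv1$ and $\hq=q$, and let the $e_m$ be positive constants, with $0\in\M$. Suppose that, for some $k\in\{0,\dots,d-3\}$, no pattern observes exactly $k+1$ or $k+2$ coordinates. Then there is $\rho_0\ge1/2$ with $H(\rho_0)<\infty$ such that every limit in Theorem~\ref{thm:flow}(i) satisfies $\|\rho_t-\pi\|_1\ge c(\log t)^{-2}$ for all large $t$.
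\end{proposition}

If $\M$ is monotone or invariant under permutations of the coordinates, and no such $k$ exists, then nested observed sets of the available sizes form a ladder. Within these two classes, the bound (iii) therefore holds for all models and initial laws if and only if there is a ladder.

Theorem~\ref{thm:flow} rests on two estimates involving
\[
J(\rho)=\sum_m\int e_m|\nabla\log u_m|^2\de\pi\qquad\text{and}\qquad X_K(\rho)=(\rho-K\pi)_+(\Omega),
\]
where $J=\infty$ unless every $\log u_m$ is in $H^1$. The quantity $X_K$ is the mass held in tall peaks, which the decrease of $L$ alone does not control.

\begin{lemma}[Entropy estimate]\label{lem:entropy}
Assume (A3) and $\eps\le\eps_0$. If $H(\mu)<\infty$ and $\rho$ is a step from $\mu$, then
\[
H(\rho)+\frac\eta4J(\rho)\le H(\mu)+C\eta\big(\gamma(\rho)+\eps^2\big)+CW^2(\rho,\mu).
\]
Here $\gamma=1$ in general, and $\gamma=\min\{D,1\}$ under the condition in Theorem~\ref{thm:flow}(iii).
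\end{lemma}

\begin{lemma}[Ladders prevent concentration]\label{lem:ladder}
Assume (A3) and that $\M$ contains a ladder. For every $\theta>0$ there is $K=K(\theta,d,b)\ge1$ such that all probability densities satisfy $X_K\le\theta J$. They also satisfy $D\le CJ$, and $H\le CJ$ if the ladder is fine.
\end{lemma}

At a fixed step size, the implicit scheme breaks up peaks by itself, and neither a ladder nor smoothness is needed.

\begin{theorem}[Global convergence at a fixed step size]\label{thm:step}
Let $\hq=q$ and $\eta\in(0,1]$, and let $\rho_0\in\mathcal P(\Omega)$ be arbitrary.
\begin{itemize}
\item[(i)] Under (A1), $\rho_k\to\pi$ in total variation.
\item[(ii)] Under (A2), $D(\rho_k)\le Ce^{-c\eta(k-k_0)}$ for all $k\ge k_0:=\lceil C\eta^{-2-d/2}\rceil$.
\end{itemize}
\end{theorem}

Every minimizer of $L$ is a fixed point of \eqref{eq:jko}. For fully supported targets, (i) thus strengthens Proposition~1 of \citet{KNL} under the same hypotheses. It applies to data on $\R^d$ after each coordinate is mapped onto $(0,1)$ by a diffeomorphism. (For $m\ne0$, set $e_m=0$ where $x^{(m)}$ has a coordinate in $\{0,1\}$.)

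We now turn to finitely many particles. Divide $\Omega$ into cubic cells of side $\delta\le1/2$ and place $N$ particles at cell centers. Let $\mu$ be $(1-\delta)$ times their histogram density, plus $\delta$. One update chooses a particle $Y_i$ uniformly at random and sets
\begin{equation}\label{eq:update}
Y_i\leftarrow\operatorname*{arg\,max}_{y\text{ a cell center}}\ \Phi[\mu](y)-\frac{|y-Y_i|^2}{2\eta}\,.
\end{equation}
This is the grid form of the implicit step $y=Y_i+\eta\nabla\Phi(y)$. A \emph{sweep} consists of $N$ updates.

\begin{theorem}[Error of the particle scheme]\label{thm:particles}
Assume (A2). Let each $\hq_m$ be constant on cells, with $\hq_0\ge1/(2b^2)$, and put $\eps_2=\sum_m\|\hq_m-q_m\|_{L^2}$. For any initial positions, the density $\mu$ after $k$ sweeps satisfies
\[
\E\,\dH^2(\mu)\le C\eps_2^2+C\exp(-c\eta^{2+d/2}k)\log\frac b\delta+C_\eta\Big(\delta+\frac1{N\delta^{2d+2}}\Big),
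\]
where the expectation is over the choice of particles.
\end{theorem}

\begin{corollary}[Consistency of the generated distribution]\label{cor}
Let $\hq$ be computed from $n$ independent incomplete records.
\begin{itemize}
\item[(i)] Assume (A3), a ladder, and a fixed $\rho_0$ with $B<\infty$. If $\eps\to0$ in probability, then $D(\rho_{t_n})\to0$ in probability for every sequence $t_n\to\infty$.
\item[(ii)] Assume (A2) and that $\pi$ is $\beta$-H\"older. If $\beta>1$, assume the same of the $e_m$. Fix $\eta$. For a suitable $\hq$, with $\delta\asymp1/n$, $N\asymp n^{2d+3}$ and $O(\log n)$ sweeps,
\[
\E\,\dH^2(\mu)=O\big(n^{-2\beta/(2\beta+d)}\big).
\]
\end{itemize}
\end{corollary}

The rate in (ii) is minimax already for complete data \citep{YB}. It has no logarithmic loss. Unlike the result of \citet{Zou}, however, it requires $\beta$ and $b$ to be known, and a smooth mechanism when $\beta>1$.

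\section{Examples}\label{sec:examples}

A fine ladder exists when all $2^d$ patterns occur, and when a longitudinal study has dropout after every visit, together with any intermittent missingness. For $d=3$, a ladder exists as soon as the complete pattern and one partially observed pattern occur. The simulation design of \citet{KNL} has a fine ladder, but some of its propensities vanish on the boundary. For a fully supported copula, it is covered by Theorem~\ref{thm:step}(i), though not by Theorem~\ref{thm:flow}.

Missing values can also speed up the flow. For complete data on $\mathbb T^d$ with $d\ge3$, Proposition~\ref{prop:sharp} applies with $k=0$. Now erase each entry independently with probability $1/2$. The minimizer is unchanged, but all patterns occur, and by Theorem~\ref{thm:flow}(iv) the flow from the same initial law converges exponentially fast.

\section{Conclusion}\label{sec:conclusion}

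We have shown that the true distribution is the long-time limit of the WGF of the averaged KL divergence (Theorem~\ref{thm:flow}) and of its implicit discretization (Theorem~\ref{thm:step}). Both conclusions survive estimation from a finite sample (Corollary~\ref{cor}).

Several questions remain. First, we do not know whether weak solutions are unique, or whether the continuous flow can have a wrong limit when there is no ladder. Second, our constants and particle numbers grow quickly with $d$. Third, a guarantee for the forward Euler scheme with local linear velocities is still missing.

\appendix
\section{Appendix}

\subsection{Algorithm and additional details}

\paragraph{Algorithm} The inputs are $\hq$, $\eta$, $\delta$, $N$ and $k$.
\begin{enumerate}
\item Place $Y_1,\dots,Y_N$ at arbitrary cell centers.
\item Repeat $kN$ times: compute $\mu$ from the current particles and $\Phi[\mu]$ from \eqref{eq:L}, draw $i$ uniformly, and apply \eqref{eq:update}, breaking ties by any fixed rule.
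\item Draw the new complete records from the final $\mu$.
\end{enumerate}

\paragraph{Standard tools} We use the following three facts.

(T1) \emph{Kantorovich duality} \citep[Chapter~1]{San}. Let $\varphi^c(y)=\min_x\{|x-y|^2/2-\varphi(x)\}$. Then $W^2(\rho,\mu)/2=\max_\varphi\{\int\varphi\de\rho+\int\varphi^c\de\mu\}$. The maximum is attained at some $\varphi=(\varphi^c)^c$, called a potential. Potentials are $\sqrt d$-Lipschitz, and $\varphi(x)+\varphi^c(y)=|x-y|^2/2$ on the support of every optimal plan.

(T2) \emph{Langevin dynamics} (\citealp[Chapter~11]{AGS}; \citealp{AGS2}). Assume (A3). Let $\rho^s=u^s\pi$ be the law at time $s$ of the diffusion with generator $\Delta+\nabla\log\pi\cdot\nabla$, reflected at $\partial\Omega$ and started from $\rho\in\mathcal P(\Omega)$. For $s>0$, $u^s$ lies in $H^1$ and is bounded above and away from zero, locally uniformly in $s$. It is $C^1$ in $s$ with values in $L^2$, and solves $\pi\partial_su^s=\nabla\cdot(\pi\nabla u^s)$ with no flux. If $H(\mu)<\infty$, then
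\[
\tfrac12W^2(\rho^s,\mu)-\tfrac12W^2(\rho,\mu)\le\int_0^s\big(H(\mu)-H(\rho^\tau)+CW^2(\rho^\tau,\mu)\big)\de\tau .
\]

(T3) \emph{The Sobolev and Trudinger inequalities} \citep{Tru}. On a cube or torus of dimension one or two, let $p$ be a density with $b^{-2}\le p\le b^2$. If $g\in H^1$, $\int gp=0$ and $E=\int|\nabla g|^2$, then $\|g\|_4^2\le CE$ and $\int e^{4|g|}\le Ce^{CE}$.

\paragraph{Auxiliary lemmas} Put $\ell(z)=z-1-\log z\ge0$.

\begin{lemma}[Comparison of divergences]\label{lem:compare}\hfill
\begin{itemize}
\item[(a)] If $\hq=q$, then $\int e_0\ell(u)\de\pi\le L\le D$. Under (A2), also $L\ge D/b$.
\item[(b)] Under (A3) and $\eps\le\eps_0$, the functional $\bar L=L+C_0\eps^2$ satisfies $cD\le\bar L\le C(D+\eps^2)$.
\item[(c)] Under (A2), $L\ge\dH^2/(2b)-a$, where $a=2b^2\eps_2^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $G$ for the functional $L$ with $\hq=q$.

(a) $G(\rho)$ is the KL divergence between the laws of $(M,X^{(M)})$ under $\pi$ and under $\rho$, with the same mechanism. Hence $G\le D$. Since $\sum_m\int e_m\de\rho=1$,
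\[
G(\rho)=\sum_m\Big(\int e_m\ell(u_m)\de\pi+\int e_m\de(\rho^{(m)})^\perp\Big),
\]
where $\perp$ denotes the part singular to $\pi^{(m)}$. Keep only the term $m=0$, and note that $D=\int\ell(u)\de\pi+\rho^\perp(\Omega)$.

(b) For small $\eps_0$, all $\hq_m$ are bounded below, so $L$, $G$ and $D$ are finite together. In that case
\[
L-G=\sum_m\int(\hq_m-q_m)\big(\ell(u_m)-(u_m-1)\big).
\]
By the identity in (a) and Pinsker's inequality, $|L-G|\le C\eps(G+\sqrt D)\le G/2+C\eps^2$.

(c) We have $L\ge2\sum_m\int\hq_m(1-\sqrt{u_m})$. With $q$ in place of $\hq$, the right side equals
\[
\sum_m\int e_m\Big(\sqrt{\mathrm d\pi^{(m)}}-\sqrt{\mathrm d\rho^{(m)}}\Big)^2\ge\dH^2/b .
\]
Marginalization contracts the Hellinger distance, so this replacement costs at most $2\sqrt b\,\eps_2\dH\le\dH^2/(2b)+a$.
\end{proof}

\begin{lemma}[Optimality conditions]\label{lem:opt}
Assume either (A1) and $\hq=q$, or (A2) and $\hq_0\ge1/(2b^2)$. Let $\rho$ be a step from $\mu$. There is $\psi\ge0$ with $\int\psi\de\rho=1$ such that $\eta\psi$ is a potential for $(\rho,\mu)$ and
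\begin{equation}\label{eq:gap}
L(\rho)\le\int\psi\de(\pi-\rho).
\end{equation}
Moreover, $\psi\ge\Phi[\rho]$ a.e., with equality $\rho$-a.e.\ if $\rho$ has a density. In the second case, put $f=\sqrt\psi$, $\bar f=\int f\de\pi$ and $V=\int(f-\bar f)^2\de\pi$. Then, for all $K\ge1$,
\begin{align}
W^2(\rho,\mu)&\ge c\eta^2V,\label{eq:WV}\\
L(\rho)&\le V+4\bar f\sqrt{KV}\,\dH(\rho)+2\bar f(\bar f-\min f)X_K(\rho),\label{eq:star}\\
V&\ge c\min\{L(\rho)-a,\ \eta^{d/2}\}.\label{eq:PL}
\end{align}
\end{lemma}

\begin{proof}
We first differentiate $W^2$ as in \citet[Section~7.2]{San}. Since $L(\rho)<\infty$, $\rho$ has full support. Fix an optimal plan. Every $x$ has a partner $y$ in the support of this plan. If a potential $\varphi$ is differentiable at an interior point $x$, then (T1) forces $\nabla\varphi(x)=x-y$, with $y$ lifted to a nearest representative on the torus. So $\varphi$ is unique up to a constant, and
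\begin{equation}\label{eq:grad}
W^2(\rho,\mu)\ge\int|\nabla\varphi|^2\rho\de x .
\end{equation}
Choose the constant so that $\psi=\varphi/\eta$ has $\int\psi\de\rho=1$.

Let $\nu\in\mathcal P(\Omega)$ and $\nu_s=(1-s)\rho+s\nu$. By Arzel\`a--Ascoli and uniqueness, suitably normalized potentials $\varphi_s$ for $(\nu_s,\mu)$ converge uniformly to $\varphi$ as $s\to0$. By duality, $W^2(\nu_s,\mu)-W^2(\rho,\mu)\le2s\int\varphi_s\de(\nu-\rho)$. Minimality of $\rho$ now gives
\[
\liminf_{s\to0}\frac{L(\nu_s)-L(\rho)}s\ge-\int\psi\de(\nu-\rho).
\]
Taking $\nu=\pi$ and using convexity yields \eqref{eq:gap}. If $\nu$ has a density, monotone convergence shows that the left side equals $1-\int\Phi[\rho]\de\nu$. Hence $\psi\ge\Phi[\rho]\ge0$ a.e. If $\rho$ has a density, both functions have $\rho$-integral one, so they agree $\rho$-a.e.

In the second case, $\rho\psi\ge\hq_0\ge c$ a.e. Thus \eqref{eq:grad} gives $W^2\ge c\eta^2\int|\nabla\psi|^2/\psi\de x$. Poincar\'e's inequality, applied to $\sqrt{\psi+\tau}$ with $\tau\downarrow0$, proves \eqref{eq:WV}.

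Insert $\psi=\bar f^2+2\bar f(f-\bar f)+(f-\bar f)^2$ in \eqref{eq:gap} to get $L(\rho)\le V+2\bar f\int(\bar f-f)\de\rho$. Split $\rho=(u\wedge K)\pi+(\rho-K\pi)_+$. Since $|u\wedge K-1|\le2\sqrt K|\sqrt u-1|$, the first part contributes
\[
\int(\bar f-f)(u\wedge K-1)\de\pi\le2\sqrt{KV}\,\dH
\]
to the integral. The second contributes at most $(\bar f-\min f)X_K$. This is \eqref{eq:star}.

For \eqref{eq:PL}, let $\kappa=1/(64b)$. Suppose first that $\bar f-\min f\le\kappa$. Then $\bar f\le2$, because $\min f\le1$. Apply \eqref{eq:star} with $K=4$, the elementary bound $X_4\le2\dH^2$, and Lemma~\ref{lem:compare}(c):
\[
L\le V+16\sqrt V\dH+8\kappa\dH^2\le CV+\frac{\dH^2}{4b}\le CV+\frac{L+a}2 .
\]
So $V\ge c(L-a)$. Suppose next that $\bar f-\min f>\kappa$, and let $x_0$ maximize $\varphi^c$. From $\varphi=(\varphi^c)^c$, we get $\varphi(x)\le\min\varphi+|x-x_0|^2/2$, and therefore $f(x)\le\min f+|x-x_0|/\sqrt{2\eta}$. Thus $f\le\bar f-\kappa/2$ within distance $\kappa\sqrt{\eta/2}$ of $x_0$, which gives $V\ge c\eta^{d/2}$.
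\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
\emph{Step 1: a differential inequality.} Let $\rho=u\pi$ be a probability density with $u\in H^1$ bounded above and away from zero. We show that
\begin{equation}\label{eq:I}
I(\rho):=\int\nabla u\cdot\nabla\Phi[\rho]\de\pi\le-\tfrac14J+C\gamma+C\eps^2 .
\end{equation}
Let $\E_m=\E_\pi[\,\cdot\mid x^{(m)}]$, let $\nabla_m$ be the gradient in the coordinates $O(m)$, and set $z_m=u/u_m$. Then $\E_mz_m=1$. Differentiating $u_m=\E_mu$ gives
\begin{equation}\label{eq:cond}
\E_m[z_m\nabla_m\log u]=\nabla\log u_m-r_m,\qquad r_m:=\E_m[(z_m-1)\nabla_m\log\pi].
\end{equation}
The function $\E_m\ell(z_m)$ is the KL divergence between the conditional laws of $\pi$ and $\rho$ given $x^{(m)}$. By the chain rule, $\int\ell(z_m)\de\pi\le D$. Since $|r_m|\le C\,\E_m|z_m-1|\le C$, Pinsker's inequality gives $\int|r_m|^2\de\pi\le C\min\{D,1\}\le C\gamma$.

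Put $\hat e_m=\hq_m/\pi^{(m)}$, so that $\Phi=\sum_m\hat e_m/u_m$. By \eqref{eq:cond},
\[
I=\sum_m\int(\nabla\log u_m-r_m)\cdot(\nabla\hat e_m-\hat e_m\nabla\log u_m)\de\pi .
\]
Replacing $\hat e_m$ by $e_m$ changes this by at most $C\eps(\sqrt J+\sqrt\gamma)(1+\sqrt J)\le J/4+C\gamma+C\eps^2$, provided $\eps_0$ is small. After the replacement, the sum is at most $-J+J/4+C\gamma+R$, where
\[
R=\sum_m\int(\nabla\log u_m-r_m)\cdot\nabla e_m\de\pi=\sum_m\int z_m\nabla\log u\cdot\nabla e_m\de\pi .
\]
The first expression gives $R\le J/4+C$, which proves \eqref{eq:I} with $\gamma=1$.

For the sharper bound, use $\sum_m\nabla e_m=0$ to replace $z_m$ by $z_m-1$ in the second expression. By MAR, $\nabla\log u_m\cdot\nabla e_m$ depends only on $x^{(m)}$, so it is orthogonal to $z_m-1$. We may therefore also replace $\log u$ by $\log z_m$. Since $(z_m-1)\nabla\log z_m=\nabla\ell(z_m)$,
\[
R=\sum_m\int\nabla\ell(z_m)\cdot\nabla e_m\de\pi=-\sum_m\int\ell(z_m)\,\nabla\cdot(\pi\nabla e_m)\de x\le CD .
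\]
The condition in Theorem~\ref{thm:flow}(iii) removes the boundary term. The two bounds on $R$ together prove \eqref{eq:I} with $\gamma=\min\{D,1\}$.

\emph{Step 2: continuity at time zero.} Now let $\rho$ be a step from $\mu$, so that $D(\rho)<\infty$, and take $\rho^s$ from (T2). We claim that
\begin{equation}\label{eq:cont}
\log u_m^s\to\log u_m\quad\text{in }L^1\text{ as }s\to0,\quad\text{for every }m .
\end{equation}
The drift is bounded. By Girsanov's theorem and Pinsker's inequality, $\rho^s$ is within total variation $C\sqrt s$ of the (Neumann) heat flow of $\rho$. The heat flow commutes with marginalization, and converges a.e.\ to the density of the absolutely continuous part. So $u_m^s\to u_m$ in measure.

It remains to check uniform integrability. The positive parts satisfy $(\log_+u_m^s)^2\le u_m^s$. The function $\log_-=\max\{-\log,0\}$ is convex and decreasing, and $u^s\ge P_su$ for the $\pi$-symmetric semigroup $P_s$ of the diffusion. Hence $\log_-u^s_m\le\E_mP_s\log_-u$. The right side converges in $L^1$, which proves \eqref{eq:cont}. In particular, $L(\rho^s)\to L(\rho)$ and $D(\rho^s)\to D(\rho)$.

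\emph{Step 3: flow interchange.} For $s>0$, we have $\frac{\mathrm d}{\mathrm ds}L(\rho^s)=I(\rho^s)$. Use $\rho^s$ as a competitor for $\rho$ in \eqref{eq:jko}. By \eqref{eq:I}, Step~2 and (T2),
\[
0\le\int_0^s\Big(-\frac\eta4J(\rho^\tau)+C\eta\big(\gamma(\rho^\tau)+\eps^2\big)+H(\mu)-H(\rho^\tau)+CW^2(\rho^\tau,\mu)\Big)\de\tau .
\]
The integrand is thus nonnegative along some sequence $\tau\to0$. We pass to the limit along it, using weak lower semicontinuity of $H$ and, by \eqref{eq:cont}, lower semicontinuity of $J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
We may assume $J<\infty$.

\emph{Step 1: one fiber.} Let $p$ be as in (T3). Let $z>0$ satisfy $\int zp=1$ and $\log z\in H^1$, and put $E=\int|\nabla\log z|^2$. Write $\log z=v+g$, where $v=\int p\log z\le0$. By Cauchy--Schwarz and (T3),
\begin{equation}\label{eq:var}
\int(z-1)^2p\le\int(z-e^v)^2p\le\int(e^g-1)^2p\le\int g^2e^{2|g|}p\le CEe^{CE}.
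\end{equation}
Similarly, using $1+xe^x\le e^{2x}$ for $x\ge0$,
\begin{equation}\label{eq:fibKL}
-v=\log\int e^gp\le\log\Big(1+\int g^2e^{|g|}p\Big)\le CE .
\end{equation}
For $K\ge2$, we have $(z-K)_+\le(z-1)^2/K$. Therefore
\begin{equation}\label{eq:fibX}
\int(z-K)_+p\le\min\{1,CEe^{CE}/K\}\le\omega(K)E,
\end{equation}
where $\omega(K)=\sup_{x>0}\min\{1/x,Ce^{Cx}/K\}$ tends to zero as $K\to\infty$.

In dimension one, \eqref{eq:var} can be improved. With $Z=\max z$, we have $Z-1\le\operatorname{osc}z\le\int z|(\log z)'|\le C\sqrt{ZE}$. Hence $Z\le2+CE$, and
\begin{equation}\label{eq:var1}
\int(z-1)^2p\le\min\{Z,CZE\}\le CE .
\end{equation}

\emph{Step 2: climbing the ladder.} For a set $S$ of coordinates, let $u_S=\E_\pi[u\mid x_S]$, and put
\[
X_S(K)=\int(u_S-K)_+\de\pi,\qquad D_S=-\int\log u_S\de\pi,\qquad H_S=\int u_S\log u_S\de\pi .
\]
By Jensen's inequality, all three increase with $S$. They vanish for $S=\emptyset$ and $K\ge1$.

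Fix $j$, and let $O=O_j$ and $S=O_j\cap O_{j-1}$. If $S=O$, the recursions below are trivial. Otherwise write $x_O=(y,w)$ with $y=x_S$, so that $w$ has dimension one or two. For a.e.\ $y$, apply Step~1 to $z=u_O/u_S$ as a function of $w$, with $p=\pi(w\mid y)$. Its energy $E(y)=\int|\nabla_w\log u_O|^2\de w$ satisfies $\int E(y)\de\pi\le CJ$.

Pointwise, $(zu_S-KK')_+\le z(u_S-K')_++K'(z-K)_+$. So \eqref{eq:fibX} gives
\[
X_{O_j}(KK')\le X_{O_{j-1}}(K')+CK'\omega(K)J .
\]
Start from $K'=1$, and at each $j$ choose $K$ with $CK'\omega(K)\le\theta/r$. We may take $r\le2^d$, and this proves the first claim. By \eqref{eq:fibKL}, $D_{O_j}\le D_{O_{j-1}}+CJ$, which proves the second.

Finally, let the ladder be fine. On each fiber, $\int pz\log z\le\log\int z^2p$. For $j=1$, we have $S=\emptyset$, so \eqref{eq:var} gives $H_{O_1}\le CJ$. For $j\ge2$, use \eqref{eq:var1} and then the Donsker--Varadhan inequality:
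\[
H_{O_j}\le H_S+\int\log(1+CE(y))\,u_S\de\pi\le2H_S+\log\int(1+CE(y))\de\pi\le2H_{O_{j-1}}+CJ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
A subscript $k$ denotes the value at $\rho_k$, and $w_k=W^2(\rho_k,\rho_{k-1})$. By \eqref{eq:jko} and \eqref{eq:WV},
\begin{equation}\label{eq:descent}
\bar L_{k-1}-\bar L_k\ge\frac{w_k}{2\eta}\ge c\eta V_k .
\end{equation}
By Lemma~\ref{lem:compare}(b), $0\le\bar L_k\le\bar L_0\le CB$. Summing Lemma~\ref{lem:entropy} shows that every iterate has a density, and that
\begin{equation}\label{eq:apriori}
H_k+D_k+\eta\sum_{i=1}^kJ_i\le C(B+k\eta).
\end{equation}

\emph{Proof of (i).} By \eqref{eq:descent}, $W^2(\rho^\eta_t,\rho^\eta_s)\le CB(|t-s|+\eta)$. So a subsequence converges weakly, for every $t$, to a continuous curve $\rho_t$. By lower semicontinuity, $H(\rho_t)$ and $D(\rho_t)$ are finite. Hence $\rho_t$ is an a.e.\ positive density.

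We have $\|\log u_m\|_{L^1(\pi)}\le D+2$. By Rellich's theorem and uniform integrability, sets on which $H$, $D$ and $J$ are bounded are therefore relatively compact in $L^1$. It follows that $\|\rho_t^\eta-\rho_t\|_1\mathbf 1\{J(\rho^\eta_t)\le\Lambda\}\to0$ for all $t$ and $\Lambda$. By \eqref{eq:apriori}, the times $t\le T$ with $J(\rho^\eta_t)>\Lambda$ have measure at most $C(B+T)/\Lambda$. Thus $\rho^\eta\to\rho$ in $L^1((0,T)\times\Omega)$.

Consequently, the conditional expectations in \eqref{eq:weak} converge boundedly in measure. The logarithms of the marginals converge in measure and, by \eqref{eq:apriori}, weakly in $L^2(0,T;H^1)$. In particular,
\begin{equation}\label{eq:Jlimit}
\int_0^tJ(\rho_s)\de s\le C(B+t).
\end{equation}
By Lemma~\ref{lem:opt}, $\psi_k=\Phi[\rho_k]$ a.e., and $x\mapsto x-\eta\nabla\psi_k(x)$ transports $\rho_k$ optimally to $\rho_{k-1}$. Taylor's formula gives
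\[
\Big|\int\zeta\de(\rho_k-\rho_{k-1})-\eta\int\nabla\zeta\cdot\nabla\Phi[\rho_k]\de\rho_k\Big|\le C\|\zeta\|_{C^2}w_k .
\]
Each summand $\hq_m\exp(-\log\rho_k^{(m)})$ of $\Phi[\rho_k]$ is bounded by $\max\psi_k$, so it lies in $H^1$ and obeys the chain rule. The last integral is therefore the spatial expression in \eqref{eq:weak}. Sum over $k$ and use $\sum_kw_k\le CB\eta$. Letting $\eta\to0$ proves \eqref{eq:weak}.

\emph{An interpolation inequality.} From now on, there is a ladder. Fix $\theta\in(0,1)$ and take $K$ from Lemma~\ref{lem:ladder}. We claim that, for $k\ge1$,
\begin{equation}\label{eq:interp}
\min\{D_k,1\}\le C(\theta J_k+KV_k+\eps^2),
\end{equation}
with $C$ independent of $\theta$. This is trivial if $\theta J_k\ge1/2$ or $KV_k\ge1$. Otherwise, drop the index $k$. The measure $(u\wedge K)\pi$ has mass $1-X_K\ge1/2$, and Minkowski's inequality for this measure gives
\[
\bar f/\sqrt2\le\Big(\int\psi\de\rho\Big)^{1/2}+\sqrt{KV}\le2 .
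\]
So $\bar f\le3$. By \eqref{eq:star} and Lemma~\ref{lem:compare}(b),
\[
cD-C_0\eps^2\le V+12\sqrt{KVD}+18\,\theta J,
\]
and Young's inequality yields \eqref{eq:interp}.

\emph{Proof of (ii) for the iterates.} It suffices to consider $t=k\eta$. For $i\le k$, monotonicity of $\bar L$ gives $\min\{D_k,1\}\le C\min\{D_i,1\}+C\eps^2$. Average \eqref{eq:interp} over $1\le i\le k$, and use \eqref{eq:descent} and \eqref{eq:apriori}:
\[
\min\{D_k,1\}\le C\big(\theta(B+t)/t+KB/t+\eps^2\big).
\]
Rescaling $\theta$ gives (ii).

\emph{Proof of (iii) and (iv) for the iterates.} Now $\gamma=\min\{D,1\}$. Insert \eqref{eq:interp} in Lemma~\ref{lem:entropy}, with $\theta=\theta(d,b)$ so small that the resulting multiple of $J_k$ is at most $\eta J_k/8$. By \eqref{eq:descent}, the terms in $\eta V_k$ and $w_k$ are at most $A(\bar L_{k-1}-\bar L_k)$ for some $A=A(d,b)\ge1$. Thus $\mathcal E_k=H_k+A\bar L_k\ge0$ satisfies
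\begin{equation}\label{eq:lyap}
\mathcal E_k+\frac\eta8J_k\le\mathcal E_{k-1}+C\eta\eps^2,\qquad\mathcal E_0\le CB .
\end{equation}
By Lemma~\ref{lem:ladder}, $cD_k\le\bar L_k\le\bar L_i\le C(J_i+\eps^2)$ for $1\le i\le k$. Summing \eqref{eq:lyap} proves (iii). For a fine ladder, also $\mathcal E_k\le C(J_k+\eps^2)$. Then $(1+c\eta)\mathcal E_k\le\mathcal E_{k-1}+C\eta\eps^2$, which proves (iv).

\emph{Limits and classical solutions.} The bounds pass to weak limits by lower semicontinuity. For a positive classical solution, take $\psi=\Phi[\rho_t]$. Then $\int\psi\de\rho_t=1$, and \eqref{eq:gap} holds by convexity. Hence \eqref{eq:star} and \eqref{eq:interp} hold. Also, $-\frac{\mathrm d}{\mathrm dt}L=\int|\nabla\psi|^2\de\rho_t\ge cV$ and $\frac{\mathrm d}{\mathrm dt}H=I(\rho_t)$. With \eqref{eq:I} in place of Lemma~\ref{lem:entropy}, the argument above applies with integrals in place of sums.
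\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\Gamma\subset\mathbb T^d$ be the image of $\mathbb T^k$ under the integer matrix $(i^{\,l})_{1\le i\le d,\,0\le l<k}$, with $\Gamma=\{0\}$ if $k=0$. Any $k$ rows are linearly independent. So $\Gamma$ projects onto every coordinate torus of dimension at most $k$, and $\Gamma$-invariant laws have uniform marginals there. Let $\Gamma_r$ be the $r$-neighborhood of $\Gamma$, for $r\le1$. It has volume at least $cr^d$ and is covered by $Cr^{-k}$ balls of radius $2r$. Its projection on any $k+3$ or more coordinates thus has volume at most $Cr^3$.

Define
\[
\rho_0=\frac12+\alpha\sum_{i\ge1}i^{-3}\,\frac{\mathbf 1_{\Gamma_{e^{-i}}}}{|\Gamma_{e^{-i}}|}\,,\qquad\text{where }\alpha\sum_{i\ge1}i^{-3}=\frac12 .
\]
By convexity, $H(\rho_0)\le C\sum_ii^{-2}$, so $B\le C$. Also, $\rho_0(\Gamma_r)\ge c(\log(1/r))^{-2}$ for small $r$. All steps have densities by Lemma~\ref{lem:entropy}. Since $L$ is strictly convex on densities and $W^2(\cdot,\mu)$ is convex, each step is unique. Hence the iterates and their limits are $\Gamma$-invariant.

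Take a smooth $\zeta$ with $\mathbf 1_{\Gamma_r}\le\zeta\le\mathbf 1_{\Gamma_{2r}}$ and $|\nabla\zeta|\le C/r$. In \eqref{eq:weak}, patterns that observe at most $k$ coordinates contribute zero. For the others, the conditional expectation is bounded by $C/r$ and is supported on a set of volume at most $Cr^3$. Its $L^2$ norm is thus at most $C\sqrt r$. By \eqref{eq:Jlimit},
\[
\Big|\int\zeta\de(\rho_t-\rho_0)\Big|\le C\sqrt r\,(1+t).
\]
With $r=t^{-4}$, we obtain $\int\zeta\de(\rho_t-\pi)\ge c(\log t)^{-2}-C/t$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Using $\pi$ as a competitor gives $L_1\le d/(2\eta)$. The sequence $L_k\ge0$ decreases, and $W(\rho_k,\rho_{k-1})\to0$.

(i) The potentials $\varphi_k=\eta\psi_k$ are uniformly bounded and Lipschitz. Along a subsequence, $\varphi_k\to\varphi$ uniformly, and both $\rho_k$ and $\rho_{k-1}$ converge weakly to some $\rho_\infty$. Since $L(\rho_\infty)<\infty$, this limit has full support. Duality gives $\int(\varphi+\varphi^c)\de\rho_\infty=0$. The integrand is continuous and nonpositive, so $\varphi^c=-\varphi$ everywhere. Hence $|\varphi(x)-\varphi(y)|\le|x-y|^2/2$ for all $x,y$, and $\varphi$ is constant.

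By \eqref{eq:gap}, $L_k\le\operatorname{osc}\psi_k\to0$ along the subsequence, and so $L_k\to0$ by monotonicity. By Lemma~\ref{lem:compare}(a) and $e_0>0$, the ratio $\rho_k/\pi$ tends to one in $\pi$-probability. The total variation distance $\int(1-\rho_k/\pi)_+\de\pi$ therefore tends to zero.

(ii) By \eqref{eq:WV} and \eqref{eq:PL} with $a=0$, we have $L_{k-1}-L_k\ge c\eta\min\{L_k,\eta^{d/2}\}$. Hence $L_{k_0}\le\eta^{d/2}$, and $(1+c\eta)L_k\le L_{k-1}$ for $k>k_0$. Finally, $D\le bL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
For a law $\nu$ on the cell centers, let $\mu_\nu$ be $(1-\delta)$ times its histogram density, plus $\delta$. The function $\mathcal L(\nu)=L(\mu_\nu)$ is convex. Its gradient is $-(1-\delta)\Phi[\mu_\nu]$, which is constant on cells. Let $\nu$ be the current empirical law, and write $\mu=\mu_\nu$, $\Phi=\Phi[\mu]$ and $Z=L(\mu)-a$.

Moving one particle from $x$ to $y$ changes each marginal density by at most $1/(N\delta^d)$, and these densities are at least $\delta$. By Taylor's formula, the new value $Z'$ satisfies
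\begin{equation}\label{eq:taylor}
Z'\le Z-\frac{1-\delta}N\big(\Phi(y)-\Phi(x)\big)+\frac1{N^2\delta^{2d+2}}\,.
\end{equation}
Under \eqref{eq:update}, $\Phi(y)-\Phi(x)\ge g(x):=\max_{y'}\{\Phi(y')-\Phi(x)-|x-y'|^2/(2\eta)\}$. Let $\tilde\nu$ be any law on the centers. Integrating over an optimal coupling of $\nu$ and $\tilde\nu$, and then using convexity, gives
\begin{equation}\label{eq:gain}
(1-\delta)\int g\de\nu\ge\mathcal L(\nu)-\mathcal L(\tilde\nu)-\frac{W^2(\nu,\tilde\nu)}{2\eta}\,.
\end{equation}

Let $\rho$ be a step from $\mu$ with step size $\eta/2$, so that $\Delta:=L(\mu)-L(\rho)\ge W^2(\rho,\mu)/\eta$. Let $\tilde\nu$ give each center the $\rho$-mass of its cell. Since the $\hq_m$ are constant on cells, Jensen's inequality gives $\mathcal L(\tilde\nu)\le L(\rho)-\log(1-\delta)$. The pairs $(\nu,\mu)$ and $(\tilde\nu,\rho)$ are each within $C\delta$ in the 1-Wasserstein distance. The cost $|x-y|^2$ is Lipschitz, so $W^2(\nu,\tilde\nu)\le W^2(\mu,\rho)+C\delta$. The right side of \eqref{eq:gain} is therefore at least $\Delta/2-C\delta/\eta$.

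Using $\pi$ as a competitor gives $L(\rho)\le d/\eta$. So \eqref{eq:WV} and \eqref{eq:PL} imply
\[
\Delta\ge c\eta^{2+d/2}\big(L(\rho)-a\big)=c\eta^{2+d/2}(Z-\Delta),
\]
which is trivial when $L(\rho)\le a$. Hence $\Delta/2\ge\lambda Z$ for a constant $\lambda\in(0,1)$ of order $\eta^{2+d/2}$. Averaging \eqref{eq:taylor} over the chosen particle, we get
\[
\E[Z'\mid\nu]\le\Big(1-\frac\lambda N\Big)Z+\frac1N\Big(\frac{C\delta}\eta+\frac1{N\delta^{2d+2}}\Big).
\]
Initially, $Z\le\log(b/\delta)$. Iterate $kN$ times, and use $\dH^2(\mu)\le2b(Z+2a)$ from Lemma~\ref{lem:compare}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) follows directly from Theorem~\ref{thm:flow}(ii).

For (ii), take a grid of width $h\asymp n^{-1/(2\beta+d)}$, and let the $\delta$-grid refine it. Let $\tilde q_m$ be the projection of $n^{-1}\sum_i\mathbf 1\{M_i=m\}\delta_{X_i^{(m)}}$ onto piecewise polynomials of degree less than $\beta$ on the $h$-grid. Its integrated variance is $O(1/(nh^d))$.

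If $\beta>1$, then $q_m$ is $\beta$-H\"older and the bias is $O(h^\beta)$. If $\beta\le1$, let $\bar e_m$ be the average of $e_m$ over each $h$-cell. Then $\E\tilde q_m=\bar e_m\pi^{(m)}+O(h^\beta)$. The family $\bar e$ is again a MAR mechanism with $\bar e_0\ge1/b$. Theorem~\ref{thm:particles} treats $\hq$ as fixed, and the algorithm does not involve the mechanism, so we may apply it with $\bar e$ in place of $e$.

Truncate $\tilde q_0$ to $[b^{-2},b]$ and the other $\tilde q_m$ to $[0,b]$. This does not increase the error. Then average over the $\delta$-cells, which adds $O(\delta)$ if $\beta>1$ and nothing otherwise. Finally, divide by the total mass, which lies in $[b^{-2},2^db]$ and differs from one by at most the summed $L^2$ error. The resulting $\hq$ has $\hq_0\ge2^{-d}b^{-3}$ and
\[
\E\,\eps_2^2=O\big(h^{2\beta}+1/(nh^d)+\delta^2\big)=O\big(n^{-2\beta/(2\beta+d)}\big).
\]
Apply Theorem~\ref{thm:particles} conditionally on the data, with $b$ enlarged. For $k\ge C_\eta\log n$, its remaining terms are $O(1/n)$.
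\end{proof}

\end{document}
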